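\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{xspace}
\usepackage{hyperref}

\newcommand{\innp}[1]{\left\langle #1 \right\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vmu}{\boldsymbol{\mu}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\axgd}{\textsc{axgd}\xspace}
\newcommand{\ogm}{\textsc{ogm}\xspace}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
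\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Acceleration in General Norms:\\ The Euclidean Constant Cannot Always Be Attained}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Accelerated methods such as Accelerated Extra-Gradient Descent (\axgd) apply to convex functions that are $L$-smooth in an arbitrary norm, given a $\sigma$-strongly convex prox-function. After $N$ gradient queries their error is at most $(C+o(1))L\Delta/(\sigma N^2)$, where $\Delta$ bounds the Bregman divergence between a minimizer and the initial point. In the Euclidean case the best constant is known to be $C=2$, and it is attained by the Optimized Gradient Method.

We prove that a guarantee valid for all norms and prox-functions must have $C\geq 1+\sqrt6/2\approx 2.22$. The bound holds for unconstrained problems and for randomized algorithms that know the norm and the prox-function completely. These two are constructed for the given $N$, in dimension $N^{O(N)}$. We also show that the separation begins arbitrarily close to Euclidean space: over all norms within a factor $K\leq\sqrt2$ of the Euclidean norm, and all prox-functions, the worst-case constant is $2+\Theta(K-1)$. The exact constant for general norms remains open.
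\end{abstract}

\section{Introduction}\label{sec:intro}

Much of the use of first-order methods in algorithm design rests on the freedom to choose a geometry. One picks a norm $\|\cdot\|$ in which the convex objective $f$ is $L$-smooth and a prox-function $\psi$ that is $\sigma$-strongly convex in the same norm. Suppose that the Bregman divergence $D_\psi(\vx^*,\vx^{(0)})$ between a minimizer and the initial point is at most $\Delta$. Then an accelerated method that makes $N$ gradient queries returns a point $\bar\vx$ with
\begin{equation}\label{eq:guarantee}
f(\bar\vx)-f(\vx^*)\leq (C+o(1))\,\frac{L\Delta}{\sigma N^2},
\end{equation}
where neither $C$ nor the $o(1)$ term depends on the dimension, the norm, or the prox-function.

Accelerated Extra-Gradient Descent (\axgd), due to Diakonikolas and Orecchia~\cite{axgd}, has a guarantee of exactly this kind. Its error after $k$ iterations is at most $4L\Delta/(\sigma k^2)$. Each iteration uses two gradients, so $C=16$. Methods that use one gradient per iteration achieve $C=4$ in the same generality~\cite{nesterov2005,tseng,cdo}. Since the exponent of $N$ is optimal~\cite{ny}, the constant is the part of (\ref{eq:guarantee}) that can still be improved.

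For the Euclidean norm this question is closed. The Optimized Gradient Method (\ogm) of Kim and Fessler~\cite{ogm} achieves $C=2$, and Drori~\cite{drori} proved that nothing better is possible. It is natural to expect that some mirror version of \ogm achieves $C=2$ in every geometry. The analyses of \axgd and of Nesterov's method lose nothing when the Euclidean norm is replaced by another one, and neither does the analysis of mirror descent for Lipschitz objectives. In all these cases, the quantity $\Delta/\sigma$ accounts for the whole effect of the geometry.

\paragraph*{Main Contribution}
We show that this expectation is false. Any guarantee of the form (\ref{eq:guarantee}) that holds for all norms and prox-functions has
$$
C\;\geq\;1+\frac{\sqrt6}{2}\;=\;2.2247\ldots
$$
(Theorem~\ref{thm:main}). Thus, for the same values of $L$, $\sigma$, and $\Delta$, smooth minimization in some normed spaces is strictly harder than in Euclidean space. In particular, the guarantee of \axgd can be improved by a factor of $8$ in the Euclidean case, but not by a factor of $7.2$ in the generality in which it is stated.

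The lower bound is information-theoretic. The algorithm may be randomized, may query any point of $\R^d$, and may use the norm and the prox-function in any way at no cost. For each $N$, a single norm and a single prox-function work against all algorithms. They are designed for this purpose, in dimension $N^{O(N)}$, and we make no claim about standard choices such as the entropy on the simplex.

\paragraph*{Other Technical Contributions}
The hard norms need not be far from Euclidean. Norms within a factor $3$ of $\|\cdot\|_2$ already force $C>2.2$. For norms within a factor $K\in(1,\sqrt2]$, we determine the order of the loss: the worst-case constant lies between $2+(K^2-1)/11$ and $2+2(K^2-1)$ (Theorem~\ref{thm:near}).

The main new ingredient is an explicit convex function (Lemma~\ref{lemma:block}). Its curvature dominates each of the forms $(h_j-\beta h_0)^2$, for arbitrarily many indices $j$. At the points that matter for the lower bound, its value is close to $\frac12+\beta^2$, whereas a diagonal quadratic with the same property needs $\frac12(1+\beta)^2$. The separation comes from the missing linear term in $\beta$.

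\subsection{Related Work}

The $1/N^2$ rate was first achieved by Nesterov~\cite{nesterov1983}, who later extended it to arbitrary norms~\cite{nesterov2005}. Tseng~\cite{tseng} unified several variants of this extension. Cohen, Diakonikolas, and Orecchia~\cite{cdo} used the duality-gap analysis behind \axgd to obtain its per-iteration guarantee with half as many gradients.

Work on exact constants has concentrated on inner-product norms. \ogm grew out of the performance estimation approach of Drori and Teboulle~\cite{dt}. Jang, Das Gupta, and Ryu~\cite{optista} obtained the same leading constant for Euclidean composite problems, and Grimmer, Jo, and Park~\cite{gjp} recently studied the uniqueness of optimal fixed-step methods. Closest to our question is the work of Park, Park, and Ryu~\cite{ppr}, who combine \ogm with a mirror step when the norm is induced by a positive definite matrix. Our result shows that some restriction on the geometry is necessary for their improvement.

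Among lower bounds, the closest is Drori's~\cite{drori}. To our knowledge, its constant $2$ was the largest known for (\ref{eq:guarantee}). Guzm\'an and Nemirovski~\cite{gn} and Diakonikolas and Guzm\'an~\cite{dg} proved lower bounds in $\ell_p$ spaces, which concern the order of the rate. Dragomir \textit{et al.}~\cite{dtab} and Aguirre and Ostrovskii~\cite{ao} rule out acceleration when $f$ is only smooth \emph{relative} to $\psi$. That assumption is weaker than ours, so their bounds do not apply here.

Several parts of our construction are adapted from earlier work. The objective is a smoothed maximum of affine functions, as in~\cite{gn}, with decreasing slopes modeled on Drori's worst-case function. We hide it by the random chain argument of Woodworth and Srebro~\cite{ws} and Carmon \textit{et al.}~\cite{cdhs}. Distant queries are neutralized by the standard device of taking a maximum with a radial function (see, e.g.,~\cite{dg}). Norms defined through the paths of a tree go back to James~\cite{james}, and prox-functions that sum one term per node of a tree are used for sequential games~\cite{hoda}.

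\subsection{Preliminaries}\label{sec:prelims}

All functions are defined on the whole of $\R^d$, and the initial point is $\zero$. For a differentiable function $f$, we write $D_f(\vy,\vx)=f(\vy)-f(\vx)-\innp{\nabla f(\vx),\vy-\vx}$. We let $t_+=\max\{t,0\}$.

\begin{definition}
A differentiable convex function $f$ is $L$-smooth in the norm $\|\cdot\|$ if $D_f(\vx+\vh,\vx)\leq\frac L2\|\vh\|^2$ for all $\vx,\vh$. It is $\sigma$-strongly convex if $D_f(\vx+\vh,\vx)\geq\frac\sigma2\|\vh\|^2$ for all $\vx,\vh$.
\end{definition}

\begin{definition}
A \emph{setup} consists of a dimension $d$, a norm $\|\cdot\|$ on $\R^d$, and a $\sigma$-strongly convex function $\psi$. It has \emph{distortion at most $K$} if $\|\vh\|_2\leq\|\vh\|\leq K\|\vh\|_2$ for all $\vh$. A function is \emph{admissible} if it is convex, $L$-smooth, and has a minimizer $\vx^*$ with $D_\psi(\vx^*,\zero)\leq\Delta$.
\end{definition}

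\begin{definition}
An \emph{$N$-query algorithm} for a setup chooses $N$ points of $\R^d$ adaptively, possibly at random, and receives the value and the gradient of $f$ at each of them. It then outputs a point $\bar\vx\in\R^d$. The \emph{minimax error} of the setup is the infimum, over such algorithms, of the supremum of $\mathbb{E}[f(\bar\vx)]-f(\vx^*)$ over admissible $f$.
\end{definition}

For $L=\sigma=\Delta=1$, we let $\Err(N,K)$ be the supremum of the minimax error over setups of distortion at most $K$, and $\Err(N,\infty)$ the supremum over all setups. The following upper bounds are not used in the proof of the lower bound.

\begin{fact}\label{fact:upper}
\emph{(i)} \cite[Theorem 3.4]{cdo} In every setup, there is an $N$-query algorithm whose error on admissible functions is at most $4L\Delta/(\sigma N(N+3))$.

\emph{(ii)} \cite{ogm} If $f$ is convex and $L$-smooth in $\|\cdot\|_2$ and has a minimizer $\vx^*$, then \ogm started at $\zero$ has error at most $L\|\vx^*\|_2^2/N^2$ after $N$ queries.
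\end{fact}

\section{The Lower Bound}\label{sec:main}

In this section, we construct the hard setup and the hard objectives. We work with $\sigma=1$ and with $L$ close to $1$, and rescale at the end. Fix $N\geq25$, $K>1$, and $\beta\in(0,\frac12]$, and let $n=N+1$. The two halves of the construction use the following parameters.

\medskip\noindent
\fbox{\begin{minipage}[t]{.47\textwidth}
\small\textbf{The setup (known to the algorithm)}
\begin{equation}\label{eq:par-setup}
\begin{gathered}
\tau=\frac{K^2-1}{(1+\beta)^2},\\
J=\sqrt{1+\tau(1-\beta)^2},\\
B=1+\tau(1+2\beta^2).
\end{gathered}
\end{equation}
\end{minipage}\hspace{.02\textwidth}
\begin{minipage}[t]{.47\textwidth}
\small\textbf{The objective (on a hidden path)}
\begin{equation}\label{eq:par-obj}
\begin{gathered}
\rho=\frac{K-J}{K+J},\qquad m=\frac1{KJ},\\
\kappa=m\big(1-\rho+1/\sqrt N\big),\\
\gamma_k=\frac{1}{\kappa(k+\sqrt N)},\qquad \delta=\frac{m\gamma_n}{6N}.
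\end{gathered}
\end{equation}
\end{minipage}}
\medskip

Since $K^2=1+\tau(1+\beta)^2$, we have $1<K/J\leq\frac{1+\beta}{1-\beta}$, and hence $0<\rho\leq\beta\leq\frac12$.

The idea is as follows. In the Euclidean lower bound, every query reveals one new coordinate of the minimizer, and successive gradients are orthogonal. Smoothness forces the objective to drop by half the squared dual distance between successive gradients. We choose a norm in which successive gradients have positive correlation $\rho$, so this drop shrinks by an amount of first order in $\rho$.

The algorithm knows the norm, so the norm must not reveal which coordinate comes next. We therefore give each coordinate many possible successors, which arranges the coordinates in a tree. The difficulty is that $\psi$ must now be strongly convex along all paths of the tree at once. No quadratic $\psi$ can do this without canceling the gain (Proposition~\ref{prop:upper}). We construct a $\psi$ that pays for the correlation only at second order.

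\subsection{The Norm}

Let $b$ be a large integer, to be fixed in Section~\ref{sec:hiding}. The coordinates of $\R^d$ are indexed by the words $v$ over the alphabet $\{1,\dots,b\}$ whose length $|v|$ is between $1$ and $n$. The children of $v$ are the words $v1,\dots,vb$. A \emph{path} is a word $\omega$ of length $n$, and $\omega_k$ denotes its prefix of length $k$. We write $\vx|_\omega=(x_{\omega_1},\dots,x_{\omega_n})\in\R^n$, and we let $\one_\omega\in\R^d$ be the indicator vector of $\{\omega_1,\dots,\omega_n\}$.

For $\vy\in\R^n$, with the convention $y_0=y_{n+1}=0$, let $Q(\vy)=\sum_{k=1}^{n+1}(y_k-\beta y_{k-1})^2$. Define
\begin{equation}\label{eq:norm}
\|\vh\|^2=\|\vh\|_2^2+\tau\max_\omega Q(\vh|_\omega).
\end{equation}
Then $\|\cdot\|$ is a maximum of inner-product norms, so it is a norm. As $Q(\vy)\leq(1+\beta)^2\|\vy\|_2^2$, its distortion is at most $K$. The next proposition makes the correlation $\rho$ explicit.

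\begin{proposition}\label{prop:matrix}
The $n\times n$ matrix $\mM$ with entries $M_{ij}=m\rho^{|i-j|}$ is positive definite. For all $\vh$ and $\omega$, the vector $\vy=\vh|_\omega$ satisfies $\innp{\vy,\mM^{-1}\vy}\leq\|\vh\|^2$.
\end{proposition}

This is a computation with tridiagonal matrices, given in Appendix~\ref{app:omitted}.

\subsection{The Prox-Function}

The prox-function has one block for each node and its children. In the following lemma, coordinate $0$ stands for the node and coordinates $1,\dots,b$ stand for the children. The bounds do not depend on $b$.

\begin{lemma}\label{lemma:block}
For every $\epsilon>0$, there is a differentiable convex function $\varphi:\R\times\R^b\to\R$ with $\varphi(\zero)=0$ and $\nabla\varphi(\zero)=\zero$ such that, for every $j\in\{1,\dots,b\}$:
\begin{enumerate}
\item[(i)] $D_\varphi(\vw+\vh,\vw)\geq\frac12(h_j-\beta h_0)^2$ for all $\vw,\vh$;
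\item[(ii)] $\varphi(1,\ve_j)\leq(1+2\epsilon)\left(\frac12+\beta^2\right)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We construct the convex conjugate. Let
$$
H(z)=\frac{z_+^2-(z-\beta)_+^2}{2},\qquad G(u)=u_+-\beta^2\left(1-e^{-u_+/\beta^2}\right).
$$
Both functions are convex, nonnegative, nondecreasing, and continuously differentiable. We have $H'(z)=\min\{z_+,\beta\}$ and $G(u)\geq u-\beta^2$. Moreover,
\begin{equation}\label{eq:ode}
\beta^2G''(u)+G'(u)\leq1\qquad\text{for all }u\neq0,
\end{equation}
since the left-hand side is $1$ for $u>0$ and $0$ for $u<0$. For $(a,\vz)\in\R\times\R^b$, define
$$
\Phi(a,\vz)=G\Big(a+\sum_{i=1}^bH(z_i)\Big)+\frac12\sum_{i=1}^b(z_i-\beta)_+^2.
$$
The function $\Phi$ is convex, nonnegative, and continuously differentiable, and $\Phi(\zero)=0$. From $G(u)\geq u-\beta^2$,
\begin{equation}\label{eq:Phi-lower}
\Phi(a,\vz)\geq a-\beta^2+\frac12\sum_{i=1}^b(z_i)_+^2\geq a+z_j-\frac12-\beta^2.
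\end{equation}

We claim that $\Phi$ has curvature at most $1$ in the direction $\vd_j=(-\beta,\ve_j)$. Fix $(a,\vz)$ and let $q(t)=\Phi((a,\vz)+t\vd_j)$. Up to an additive constant,
$$
q(t)=G(u(t))+\frac12(z_j+t-\beta)_+^2,\qquad\text{where}\quad u(t)=a-\beta t+H(z_j+t)+\sum_{i\neq j}H(z_i).
$$
If $z_j+t>\beta$, then $u'(t)=0$, and so $q''(t)=1$. If $z_j+t<\beta$, then $u'(t)\in[-\beta,0)$, so $u$ vanishes at most once in this range. Away from that point and from $t=-z_j$, we have $u''(t)\in\{0,1\}$, and (\ref{eq:ode}) gives
$$
q''=G''(u)\,(u')^2+G'(u)\,u''\leq\beta^2G''(u)+G'(u)\leq1.
$$
As $q'$ is continuous, it follows that $q(t)\leq q(0)+tq'(0)+t^2/2$ for all $t$.

Now let $\Phi_\epsilon=\Phi+\frac\epsilon2\|\cdot\|_2^2$. Since $\|\vd_j\|_2^2\leq2$, for all $\vxi$ and $t$,
\begin{equation}\label{eq:Phi-smooth}
\Phi_\epsilon(\vxi+t\vd_j)\leq\Phi_\epsilon(\vxi)+t\innp{\nabla\Phi_\epsilon(\vxi),\vd_j}+\frac{1+2\epsilon}{2}t^2.
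\end{equation}
The function $\Phi_\epsilon$ is strongly convex, so its conjugate $\Phi_\epsilon^*$ is finite and differentiable everywhere. Set $\varphi=(1+2\epsilon)\Phi_\epsilon^*$. The minimum of $\Phi_\epsilon$ is $0$ and is attained at $\zero$, which gives $\varphi(\zero)=0$ and $\nabla\varphi(\zero)=\zero$. Part (ii) follows from (\ref{eq:Phi-lower}) and $\Phi_\epsilon\geq\Phi$.

For part (i), let $\vxi=\nabla\Phi_\epsilon^*(\vw)$, so that $\nabla\Phi_\epsilon(\vxi)=\vw$ and $\Phi_\epsilon^*(\vw)=\innp{\vxi,\vw}-\Phi_\epsilon(\vxi)$. By (\ref{eq:Phi-smooth}),
\begin{align*}
\Phi_\epsilon^*(\vw+\vh)&\geq\innp{\vxi+t\vd_j,\vw+\vh}-\Phi_\epsilon(\vxi+t\vd_j)\\
&\geq\Phi_\epsilon^*(\vw)+\innp{\vxi,\vh}+t\innp{\vd_j,\vh}-\frac{1+2\epsilon}{2}t^2.
\end{align*}
Maximizing over $t$ and multiplying by $1+2\epsilon$ gives (i).
\end{proof}

Take $\epsilon=\beta^2/(4n)$ in Lemma~\ref{lemma:block}, and define
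\begin{equation}\label{eq:psi}
\psi(\vx)=\frac12\|\vx\|_2^2+\tau\Bigg(\frac12\sum_{|v|=1}x_v^2+\sum_{1\leq|v|<n}\varphi(x_v,x_{v1},\dots,x_{vb})+\frac{\beta^2}{2}\sum_{|v|=n}x_v^2\Bigg).
\end{equation}

\begin{lemma}\label{lemma:psi}
The function $\psi$ is $1$-strongly convex in the norm (\ref{eq:norm}), and $D_\psi(\one_\omega,\zero)\leq nB/2$ for every path $\omega$.
\end{lemma}

\begin{proof}
Every summand in (\ref{eq:psi}) is convex, so it contributes a nonnegative amount to $D_\psi$. Fix $\omega$, and keep only the summands inside the parentheses for which $v$ is a prefix of $\omega$. By Lemma~\ref{lemma:block}(i),
$$
D_\psi(\vx+\vh,\vx)\geq\frac12\|\vh\|_2^2+\frac\tau2\Big(h_{\omega_1}^2+\sum_{k=2}^n(h_{\omega_k}-\beta h_{\omega_{k-1}})^2+\beta^2h_{\omega_n}^2\Big)=\frac12\|\vh\|_2^2+\frac\tau2Q(\vh|_\omega).
$$
Taking the maximum over $\omega$ proves strong convexity.

Since $\psi(\zero)=0$ and $\nabla\psi(\zero)=\zero$, we have $D_\psi(\one_\omega,\zero)=\psi(\one_\omega)$. At $\one_\omega$, exactly $n-1$ blocks have an argument of the form $(1,\ve_j)$, and all other blocks have argument $\zero$. Lemma~\ref{lemma:block}(ii) and the inequality $2\epsilon(n-1)(\frac12+\beta^2)\leq\beta^2/2$ give
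$$
\psi(\one_\omega)\leq\frac n2+\tau\left(\frac12+(n-1)(1+2\epsilon)\Big(\frac12+\beta^2\Big)+\frac{\beta^2}{2}\right)\leq\frac n2+\tau n\Big(\frac12+\beta^2\Big)=\frac{nB}{2},
$$
as claimed.
\end{proof}

\subsection{The Objective Along a Path}

For $1\leq k\leq n$ and $\vy\in\R^n$, define
\begin{equation}\label{eq:F}
\begin{gathered}
F_k(\vy)=\max_{\vmu\in S_k}\Big\{\innp{\vmu,\one-\vy}-\frac12\innp{\vmu,\mM\vmu}\Big\},\\
S_k=\Big\{\vmu\in\R_+^n:\ \sum_{i=1}^n\frac{\mu_i}{\gamma_i}\leq1,\ \ \mu_i=0\text{ for }i>k\Big\}.
\end{gathered}
\end{equation}
The function $F_k$ is convex and depends only on $y_1,\dots,y_k$. It is a smoothed version of $\max_{i\leq k}\gamma_i(1-y_i)_+$. The objective will be built from $F_n$, while $F_k$ describes what is visible at the $k$-th query.

\begin{lemma}\label{lemma:chain}
For every $k$, the following hold.
\begin{enumerate}
\item[(i)] $F_k$ is differentiable, and $D_{F_k}(\vy+\vh,\vy)\leq\frac12\innp{\vh,\mM^{-1}\vh}$.
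\item[(ii)] $F_k$ is $\gamma_1$-Lipschitz in $\|\cdot\|_2$. Also, $0\leq F_k(\vy)\leq\gamma_1(1+\|\vy\|_2)$ and $F_k(\one)=0$.
\item[(iii)] If $y_n\leq\delta$, then $F_n(\vy)\geq(1-2/N)\gamma_n$.
\item[(iv)] If $|y_j|\leq\delta$ for all $j\geq k$, then $F_n(\vy)=F_k(\vy)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\vmu$ be the maximizer that defines $F_k(\vy)$. By first-order optimality, the value of the concave quadratic in (\ref{eq:F}) at any $\vmu'\in S_k$ is at most $F_k(\vy)-\frac12\innp{\vmu'-\vmu,\mM(\vmu'-\vmu)}$. Hence
$$
0\leq F_k(\vy+\vh)-F_k(\vy)+\innp{\vmu,\vh}\leq\max_{\vw\in\R^n}\Big\{-\innp{\vw,\vh}-\frac12\innp{\vw,\mM\vw}\Big\}=\frac12\innp{\vh,\mM^{-1}\vh}.
$$
This proves (i), with $\nabla F_k(\vy)=-\vmu$. Part (ii) holds because $\zero\in S_k$ and all points of $S_k$ have $\ell_1$-norm at most $\gamma_1$.

For (iii), note that $\kappa\geq m/2$, so $m\gamma_n\leq2/N$ and $\delta\leq1/N$. The point $\gamma_n\ve_n\in S_n$ then gives $F_n(\vy)\geq\gamma_n(1-\delta-m\gamma_n/2)\geq(1-2/N)\gamma_n$.

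For (iv), let $r_i=\gamma_i(1-y_i-(\mM\vmu)_i)$ for $1\leq i\leq n$. The optimality conditions over $S_k$ provide a multiplier $\theta\geq0$, which is zero unless $\sum_i\mu_i/\gamma_i=1$, such that $r_i\leq\theta$ for all $i\leq k$, with equality when $\mu_i>0$. If $r_j\leq r_k$ for all $j>k$, then the same multiplier certifies that $\vmu$ is optimal over $S_n$. It remains to prove this inequality.

Let $w=(\mM\vmu)_k$. As $\gamma_{i+1}/\gamma_i\geq\frac12\geq\rho$, we have $\rho^{k-i}\gamma_i\leq\gamma_k$ for $i\leq k$. Therefore
$$
0\leq w=m\sum_{i\leq k}\rho^{k-i}\gamma_i\cdot\frac{\mu_i}{\gamma_i}\leq m\gamma_k.
$$
Let $j=k+\ell$ with $\ell\geq1$. Then $(\mM\vmu)_j=\rho^\ell w$ and $\gamma_k/\gamma_j=1+\ell\kappa\gamma_k$. Using $1-\rho^\ell\leq\ell(1-\rho)$ and $\kappa\gamma_k=1/(k+\sqrt N)\leq1$, we get
\begin{align*}
\frac{r_k-r_j}{\gamma_j}&\geq(1+\ell\kappa\gamma_k)(1-\delta-w)-(1+\delta-\rho^\ell w)\\
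&\geq\ell\Big(\kappa\gamma_k(1-m\gamma_k)-(1-\rho)m\gamma_k-3\delta\Big)\\
&=\ell\left(m\gamma_k\Big(\frac1{\sqrt N}-\frac1{k+\sqrt N}\Big)-3\delta\right)\;\geq\;\ell\left(\frac{m\gamma_n}{2N}-3\delta\right)=0.\qedhere
\end{align*}
\end{proof}

\subsection{Hiding the Path}\label{sec:hiding}

A query of bounded length is nearly zero on most children of any node. A very long query need not be, so we modify the objective far from the origin. Let
$$
R=\sqrt n+2\gamma_1,\qquad W=9N\gamma_1^2+2\gamma_1,\qquad R_1=4R+1+\frac W{\gamma_1},
$$
and let $g(\vx)=2\gamma_1\big(\sqrt{R^2+\|\vx\|_2^2}-2R\big)$. Define
\begin{equation}\label{eq:f}
f_{\omega,k}(\vx)=\max_{0\leq\lambda\leq1}\Big\{(1-\lambda)F_k(\vx|_\omega)+\lambda g(\vx)-\frac W2\lambda^2\Big\},\qquad f_\omega=f_{\omega,n}.
\end{equation}
The function $f_{\omega,k}$ depends on $\omega$ only through its first $k$ letters.

\begin{proposition}\label{prop:guard}
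The function $f_\omega$ is convex and $(1+1/N)$-smooth in the norm (\ref{eq:norm}). It satisfies $f_\omega(\vx)\geq F_n(\vx|_\omega)\geq0$ and $f_\omega(\one_\omega)=0$. If $\|\vx\|_2\geq R_1$, then $f_{\omega,k}(\vx)=g(\vx)-W/2\geq\gamma_1$ for all $\omega$ and $k$.
\end{proposition}

The verification is in Appendix~\ref{app:omitted}. Neither $R_1$ nor $\delta$ depends on $b$, so we can now fix
$$
b=\left\lceil Nn^2R_1^2/\delta^2\right\rceil.
$$
For fixed $K$ and $\beta$, this number is polynomial in $N$, and hence $d=N^{O(N)}$.

\begin{lemma}\label{lemma:hiding}
For every $N$-query algorithm, there is a path $\omega$ such that the output $\bar\vx$ on $f_\omega$ satisfies
$$
\mathbb{E}[f_\omega(\bar\vx)]\geq\Big(1-\frac1N\Big)\Big(1-\frac2N\Big)\gamma_n.
$$
\end{lemma}

\begin{proof}
By averaging over the random choices of the algorithm, it suffices to prove the bound for a deterministic algorithm and a uniformly random $\omega$. Consider an auxiliary run in which the $i$-th query is answered according to $f_{\omega,i}$. (On transcripts for which the algorithm is undefined, let it choose $\zero$.) Let $\vx^{(1)},\dots,\vx^{(N)}$ be the queries of this run, and let $\vx^{(n)}$ be its output. Each $\vx^{(i)}$ is determined by the first $i-1$ letters of $\omega$.

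Call a pair $(i,k)$ with $1\leq i\leq k\leq n$ \emph{bad} if $\|\vx^{(i)}\|_2\leq R_1$ and $|x^{(i)}_{\omega_k}|\geq\delta$. Conditionally on the first $k-1$ letters, $\vx^{(i)}$ is fixed and $\omega_k$ is uniform over $b$ coordinates. A vector of Euclidean length at most $R_1$ has at most $R_1^2/\delta^2$ coordinates of magnitude at least $\delta$. So each pair is bad with probability at most $R_1^2/(b\delta^2)$, and with probability at least $1-1/N$ no pair is bad.

Suppose that no pair is bad. Then $f_\omega$ and $f_{\omega,i}$ coincide in a neighborhood of $\vx^{(i)}$ for every $i$. This follows from Proposition~\ref{prop:guard} when $\|\vx^{(i)}\|_2>R_1$, and from Lemma~\ref{lemma:chain}(iv) otherwise. By induction on $i$, the run on $f_\omega$ is the same as the auxiliary run, so $\bar\vx=\vx^{(n)}$. If $\|\bar\vx\|_2>R_1$, then $f_\omega(\bar\vx)\geq\gamma_1\geq\gamma_n$. Otherwise $|\bar x_{\omega_n}|<\delta$, and Lemma~\ref{lemma:chain}(iii) gives $f_\omega(\bar\vx)\geq(1-2/N)\gamma_n$. Since $f_\omega\geq0$ everywhere, the lemma follows.
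\end{proof}

The proof uses only that the answer to a query is determined by the values of $f$ near the query point. The lower bound therefore holds for any oracle with this property.

\subsection{Smooth Minimization in General Norms}

We now compare the error from Lemma~\ref{lemma:hiding} with the divergence from Lemma~\ref{lemma:psi}.

\begin{theorem}\label{thm:main}
Let $K>1$, $\beta\in(0,\frac12]$, and $C(K,\beta)=K(K+J)/B$, with $J$ and $B$ as in (\ref{eq:par-setup}). For all $N\geq25$ and $L,\sigma,\Delta>0$, there is a finite-dimensional setup of distortion at most $K$ in which every $N$-query algorithm, possibly randomized, satisfies
$$
\mathbb{E}[f(\bar\vx)]-f(\vx^*)\geq\Big(1-\frac5{\sqrt N}\Big)\,C(K,\beta)\,\frac{L\Delta}{\sigma N^2}
$$
for some admissible $f$. In particular,
$$
\liminf_{N\to\infty}N^2\,\Err(N,\infty)\geq1+\frac{\sqrt6}{2}\qquad\text{and}\qquad\liminf_{N\to\infty}N^2\,\Err(N,3)>2.2.
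$$
\end{theorem}

\begin{proof}
Let $r^2=2\Delta/(\sigma nB)$. We use the norm (\ref{eq:norm}), the prox-function $\vx\mapsto\sigma r^2\psi(\vx/r)$, and the objectives
$$
\vx\mapsto\frac{Lr^2}{1+1/N}\,f_\omega(\vx/r).
$$
By Lemma~\ref{lemma:psi} and Proposition~\ref{prop:guard}, the prox-function is $\sigma$-strongly convex and each objective is admissible, with minimizer $r\one_\omega$ and minimum $0$. By Lemma~\ref{lemma:hiding}, every algorithm has, for some $\omega$, expected error at least
$$
\frac{L\Delta}{\sigma}\cdot\frac{(1-1/N)(1-2/N)}{1+1/N}\cdot\frac{2}{B\kappa\,n(n+\sqrt N)}.
$$
From (\ref{eq:par-obj}), $m(1-\rho)=\frac{2}{K(K+J)}$. As $\rho\leq\frac12$, this gives $\kappa\leq\frac{2}{K(K+J)}\big(1+\frac2{\sqrt N}\big)$. The error is thus at least $C(K,\beta)L\Delta/(\sigma N^2)$ multiplied by
$$
\frac{(1-1/N)(1-2/N)}{(1+1/N)^2\,(1+1/N+1/\sqrt N)\,(1+2/\sqrt N)}\geq1-\frac6N-\frac3{\sqrt N}\geq1-\frac5{\sqrt N}.
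$$
This proves the first claim.

As $K\to\infty$ with $\beta$ fixed, we have $K^2/\tau\to(1+\beta)^2$, $KJ/\tau\to1-\beta^2$, and $B/\tau\to1+2\beta^2$. Hence
$$
C(K,\beta)\to\frac{2(1+\beta)}{1+2\beta^2},
$$
and this limit equals $1+\sqrt6/2$ at $\beta=\sqrt6/2-1$. Finally, for $K=3$ and $\beta=\frac14$ we have $\tau=5.12$, $J=\sqrt{3.88}>1.96$, and $B=6.76$. So $C(3,\frac14)>14.88/6.76>2.2$.
\end{proof}

\subsection{Nearly Euclidean Norms}

We finish by determining how quickly the constant moves away from $2$ as the norm moves away from $\|\cdot\|_2$. The upper bound is obtained by running \ogm in an inner-product norm. It also shows that any separation needs both a non-Euclidean norm and a non-quadratic prox-function.

\begin{proposition}\label{prop:upper}
The minimax error of a setup of distortion at most $K$ is at most $2K^2L\Delta/(\sigma N^2)$. If $\psi$ is quadratic, it is at most $2L\Delta/(\sigma N^2)$, whatever the norm.
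\end{proposition}

\begin{proof}
In the first case, an admissible $f$ is $K^2L$-smooth in $\|\cdot\|_2$, and $\|\vx^*\|_2^2\leq\|\vx^*\|^2\leq2\Delta/\sigma$. In the second case, let $|\cdot|$ be the inner-product norm given by $|\vh|^2=2D_\psi(\vh,\zero)/\sigma$. Then $\|\vh\|\leq|\vh|$, so $f$ is $L$-smooth in $|\cdot|$, and $|\vx^*|^2\leq2\Delta/\sigma$. Both claims now follow from Fact~\ref{fact:upper}(ii), after a linear change of variables in the second case.
\end{proof}

\begin{theorem}\label{thm:near}
For every $K\in(1,\sqrt2]$,
$$
2+\frac{K^2-1}{11}\;\leq\;\liminf_{N\to\infty}N^2\,\Err(N,K)\;\leq\;\limsup_{N\to\infty}N^2\,\Err(N,K)\;\leq\;2+2(K^2-1).
$$
\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{prop:upper}. For the lower bound, apply Theorem~\ref{thm:main} with $\beta=\frac12$. Then $J=\frac13\sqrt{K^2+8}$ and $B=\frac13(2K^2+1)$, so
$$
C\big(K,\tfrac12\big)-2=\frac{K\sqrt{K^2+8}-(K^2+2)}{2K^2+1}=\frac{4(K^2-1)}{(2K^2+1)\big(K\sqrt{K^2+8}+K^2+2\big)}.
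$$
For $K\leq\sqrt2$, the last denominator is at most $5(\sqrt{20}+4)<44$.
\end{proof}

\section{Conclusion}

We have shown that the guarantee of \axgd, stated for all norms and prox-functions, cannot be improved to the Euclidean optimum by any algorithm. The obstruction is already present for norms arbitrarily close to the Euclidean one, where its size is proportional to $K-1$.

Several questions are left open. The first is the exact constant, which Theorem~\ref{thm:main} and Fact~\ref{fact:upper}(i) place between $1+\sqrt6/2$ and $4$. We have no reason to believe that the lower end is tight, since our norm couples only adjacent levels of the tree and our objective is smoothed by a quadratic. The second is whether a separation occurs in dimension polynomial in $N$, or in a standard setup such as the $\ell_1$-norm with the entropy. It would also be interesting to know whether the geometry affects the optimal linear rate for strongly convex problems.

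\appendix

\section{Deferred Proofs from Section~\ref{sec:main}}\label{app:omitted}

\begin{proof}[Proof of Proposition~\ref{prop:matrix}]
Let $\mathbf T$ be the symmetric tridiagonal matrix with diagonal $(1,1+\rho^2,\dots,1+\rho^2,1)$ and off-diagonal entries $-\rho$. It is positive definite, because
$$
\innp{\vy,\mathbf T\vy}=(1-\rho^2)y_1^2+\sum_{k=2}^n(y_k-\rho y_{k-1})^2.
$$
Direct multiplication gives $\mathbf T\mM=m(1-\rho^2)\mathbf I$. Let $s=(K+J)^2/4$. From (\ref{eq:par-setup}) and (\ref{eq:par-obj}),
$$
s(1-\rho^2)=KJ=\frac1m,\qquad s(1+\rho^2)=\frac{K^2+J^2}{2}=1+\tau(1+\beta^2),\qquad s\rho=\frac{K^2-J^2}{4}=\tau\beta.
$$
The first identity shows that $\mM^{-1}=s\mathbf T$, so $\mM$ is positive definite. The other two give
$$
\innp{\vy,\mM^{-1}\vy}\leq\big(1+\tau(1+\beta^2)\big)\sum_{k=1}^ny_k^2-2\tau\beta\sum_{k=1}^{n-1}y_ky_{k+1}=\|\vy\|_2^2+\tau Q(\vy).
$$
For $\vy=\vh|_\omega$, the right-hand side is at most $\|\vh\|^2$ by (\ref{eq:norm}).
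\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:guard}]
Fix $\omega$ and $k$, and write $F(\vx)=F_k(\vx|_\omega)$ and $f=f_{\omega,k}$. By (\ref{eq:f}), $f$ is a maximum of convex functions, so it is convex. Carrying out the maximization gives
$$
f=F+\chi(g-F),\qquad\text{where}\quad\chi(t)=\frac{t_+^2-(t-W)_+^2}{2W}.
$$
Hence $f$ is differentiable and $f\geq F\geq0$. At $\one_\omega$ we have $F=0$, and $g<0$ because $\|\one_\omega\|_2^2=n\leq R^2$. Thus $f(\one_\omega)=0$.

By Lemma~\ref{lemma:chain}(i) and Proposition~\ref{prop:matrix}, $F$ is $1$-smooth in $\|\cdot\|$. So is $g$, since $\nabla^2g\preceq\frac{2\gamma_1}{R}\mathbf I\preceq\mathbf I$ and $\|\cdot\|_2\leq\|\cdot\|$. The function $g-F$ is $3\gamma_1$-Lipschitz in $\|\cdot\|_2$, and $\chi'$ is $\frac1W$-Lipschitz with values in $[0,1]$. With $\lambda=\chi'(g(\vx)-F(\vx))$, it follows that
$$
D_f(\vx+\vh,\vx)\leq(1-\lambda)D_F(\vx+\vh,\vx)+\lambda D_g(\vx+\vh,\vx)+\frac{9\gamma_1^2}{2W}\|\vh\|_2^2\leq\frac{1+1/N}{2}\|\vh\|^2.
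$$

Finally, let $\|\vx\|_2\geq R_1$. By Lemma~\ref{lemma:chain}(ii),
$$
g(\vx)-F(\vx)\geq2\gamma_1(\|\vx\|_2-2R)-\gamma_1(1+\|\vx\|_2)=\gamma_1(\|\vx\|_2-4R-1)\geq W.
$$
As $\chi(t)=t-W/2$ for $t\geq W$, we conclude that $f(\vx)=g(\vx)-W/2\geq W/2\geq\gamma_1$.
\end{proof}

\end{document}
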